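\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\aux}{B_{\mathrm{aux}}}
\newcommand{\R}{\mathcal R}
\newcommand{\RG}{\mathcal R^G_n}
\newcommand{\SG}{\mathcal S^G_n}
\newcommand{\ind}{\mathbf 1}
\newcommand{\acc}{\mathrm{acc}}
\title{\bfseries Noisy Verification with Transfer:\\ The Information Frontier and the Price of Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A verifier that makes mistakes cannot be trusted to rule an answer in or out. We ask how much side information a learner then needs to succeed with probability $s$ within $n$ verifications. For an exact verifier, \citet{yueksel} showed that the answer is a list rate--distortion function, and left the noisy frontier open. We determine it, up to stated error terms, for every memoryless verifier with finitely many replies. Noise adds $s\Lambda$ to the list rate--distortion function, where $\Lambda$ is an explicit series that depends on the verifier alone. This holds for all priors and acceptance sets, with an error of order $(\log n)^2/n$ plus the success probability of unaided exact search. For unique answers, a two-parameter formula gives the frontier with an error that vanishes uniformly over priors and success levels. At every finite budget, $n$ noisy verifications are worth $\lceil n/A\rceil$ exact ones to within ten bits, where $1/A$ is Lorden's $\mathcal L$-number, and for unique answers binary source calls meet the frontier within a constant independent of the verifier. For exact verification, unique answers and zero error, we show that the best such constant is $1$.
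\end{abstract}

\section{Introduction}
With an exact verifier, search is a walk down a list: a rejected answer is gone and an accepted one ends the task. A helper who knows the world can therefore say everything useful at the start, by naming a good list. The main theorem of \citet{yueksel} makes this precise. Over all ways of mixing source calls with $n$ verifications, the least causal information for success probability $s$ is a list rate--distortion function $\R_n(q,s)$.

A flaky test or a sampled judge breaks this picture, since the right answer may be rejected and a wrong one may pass. \citet{yueksel} proves two lower bounds for this case, solves the instance with two answers and one query, and lists the lack of a general noisy frontier as a limitation. The obvious repair is to repeat each query about $\log n$ times. That shortens the list by the same factor, which costs about $\log\log n$ bits under a flat prior.

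We show that the true cost is bounded in $n$, and we find its value. The source names a list as before, but then follows the search and tells the learner when to give up on an entry. It pays for this advice only at the acceptable entry: once to admit it, and again whenever the evidence for it reaches a new low.

\paragraph{Contributions.}
\begin{itemize}
\item \emph{Information frontier} (Section~\ref{sec:main}). As $n$ grows, noise costs at most $s\Lambda$ on every task, and exactly $s\Lambda$ on tasks that unaided search rarely solves (Theorem~\ref{thm:main}). This extends Theorem~2 of \citet{yueksel} from exact verifiers, where $\Lambda=0$, to noisy ones.
\item \emph{Unique answers} (Section~\ref{sec:unique}). We give the frontier for every prior and success level, with a uniformly vanishing error (Theorem~\ref{thm:unique}). Interleaving can save $\log n-O(1)$ bits over source-first protocols (Corollary~\ref{cor:flat}). For one family of verifiers we obtain an exact zero-error value at every $n$ (Proposition~\ref{prop:sound}).
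\item \emph{Call frontier} (Section~\ref{sec:calls}). We bound the frontier and its price in binary calls at every $n$, with constants that do not depend on the verifier (Theorem~\ref{thm:calls}). For exact verification, the best zero-error constant was known to lie between $1$ and $2$; with interleaving it is $1$ (Proposition~\ref{prop:one}).
\end{itemize}
The model and the device of replacing sources by their predictive laws come from \citet{yueksel}. The random-walk identities and the stopping problem behind $A$ are classical (Section~\ref{sec:related}). The new parts are a potential that converts verifications of wrong answers into source information, and protocols that match it under a hard cap.

\section{Noisy verification with side information}\label{sec:model}
\paragraph{Model.}
The world $\Theta\in[M]$ is drawn from a prior $q$ with full support. A response $y$ in a finite set $\mathcal Y$ is \emph{acceptable} in world $\theta$ if $f_\theta(y)=1$, and otherwise $f_\theta(y)=0$. Each world has at least one acceptable response. The task has \emph{unique answers} if $\mathcal Y=[M]$ and only $\theta$ is acceptable in world $\theta$. A \emph{verifier} $G$ is a pair of distinct laws $G_0,G_1$ on a finite alphabet, and verifying $y$ returns a fresh sample from $G_{f_\Theta(y)}$. The verifier is \emph{exact} if the two supports are disjoint.

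A \emph{call} with request $c$ at history $\mathfrak h$ returns a sample from a finite-alphabet kernel $K(\cdot\mid\Theta,\mathfrak h,c)$, which the protocol designs. The history lists all actions and all replies, including the verifier's. The learner has coins independent of $\Theta$, which it may disclose in a request. After a bounded number of steps, with $N$ verifications and $Q$ calls among them, it outputs $\widehat y$ and scores $\acc=f_\Theta(\widehat y)$. A protocol is \emph{source-first} if no call follows a verification.

\paragraph{Causal information.}
Let $\overline K(\cdot\mid\mathfrak h,c)$ be the average of $K$ under the posterior of $\Theta$. A protocol is charged
\begin{equation}\label{eq:charge}
 \aux=\E\sum_{\text{calls}}\KL\big(K(\cdot\mid\Theta,\mathfrak h,c)\,\|\,\overline K(\cdot\mid\mathfrak h,c)\big),
\end{equation}
and the \emph{frontier} $\RG(q,s)$ is the infimum of $\aux$ subject to $N\le n$ almost surely and $\Pp(\acc=1)\ge s$. The posterior average minimizes the expected divergence. Replacing $\overline K$ in \eqref{eq:charge} by any \emph{reference kernel} that does not depend on $\Theta$ therefore gives an upper bound on $\aux$.

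Information is in nats unless we say bits. We write $h$ and $\kl$ for binary entropy and divergence, and $\kl_+(c\|a)=\kl(c\|a)\ind\{c>a\}$. Throughout, $n\ge1$ and $\nu=n+1$.

\paragraph{The exact benchmark.}
A list \emph{covers} $\theta$ if it contains a response acceptable in $\theta$. Let $V_n(q)$ be the largest prior mass covered by a list of at most $n+1$ responses. Let $\R_n(q,s)$ be the least $I(\Theta;L)$ over random lists $L$ of at most that length that cover $\Theta$ with probability at least $s$. Theorem~2 of \citet{yueksel} states that $\RG=\R_n$ when $G$ is exact. For unique answers, Corollary~12 there states that
\begin{equation}\label{eq:clip}
 \R_n(q,1)=\sum_\theta q_\theta\ln(1/a_\theta),\qquad a_\theta=\min\{1,q_\theta/\tau\},
\end{equation}
with $\tau$ chosen so that $\sum_\theta a_\theta=\min\{n+1,M\}$.

\subsection{The information frontier}\label{sec:main}
Under $\Pp_i$ let $X_1,X_2,\dots$ be independent with law $G_i$. Define the likelihood ratio and its running minimum by
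\[
 \ell_t=\prod_{j=1}^t\frac{G_1(X_j)}{G_0(X_j)}\in[0,\infty],\qquad m_t=\min_{0\le j\le t}\ell_j,\qquad m=\lim_t m_t,
\]
with $\ell_0=1$. The constants of the verifier are
\begin{equation}\label{eq:constants}
 A=\sum_{t\ge0}\E_0m_t,\qquad \Delta=\E_1\ln\frac1m,\qquad \Lambda=\ln A+\Delta .
\end{equation}
They satisfy $1\le A<\infty$ and $0\le\Delta\le1$. With $\psi(u)=\min\{u,1\}+\ln^+u$, Spitzer's identity gives the series (Appendix~\ref{app:walk})
\begin{equation}\label{eq:series}
 \Lambda=\sum_{k\ge1}\frac1k\,\E_1\psi(1/\ell_k).
\end{equation}
Put $\varepsilon_n=A(1+\ln\nu)/\nu$.

\begin{theorem}[Information frontier under noise]\label{thm:main}
For every verifier $G$ there is a constant $C_G$ such that, for all acceptance sets, all priors $q$, all $s\in[0,1]$ and all $n\ge1$,
\begin{equation}\label{eq:main}
 -2(1+\Lambda)(1+\varepsilon_n)V_n(q)-\varepsilon_n\ \le\ \RG(q,s)-\R_n(q,s)-s\Lambda\ \le\ C_G\frac{\ln^2\nu}{\nu}.
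\end{equation}
In particular, $\RG(q,s)=\R_n(q,s)+s\Lambda+o(1)$ along any sequence of tasks with $n\to\infty$ and $V_n(q)\to0$.
\end{theorem}

\emph{Proof idea.} The source sends an optimal list and then screens its entries one at a time. It keeps a wrong entry after $t$ replies with probability $m_t/A$. By \eqref{eq:constants} such an entry uses one verification on average, as it would with an exact verifier. The source never drops an acceptable entry, and this departure from the rule costs $\E_1\ln(A/m)=\Lambda$. Adjusting the admission probability to the remaining budget enforces the hard cap (Appendix~\ref{app:screen}).

For the converse we compare each world with a fictitious one in which every response is wrong. We construct a function of their likelihood ratio whose expected decrease is paid for by information at a call, and by the verification budget of the fictitious world at a verification. The queries made in that world then define a random list (Appendix~\ref{app:converse}).

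\medskip
The term in $V_n(q)$ cannot be deleted: if one response is acceptable in every world, both frontiers vanish. Table~\ref{tab:prices} evaluates $\Lambda$ for three verifiers. Capacity does not determine it. At error rate $1/2$ the two one-sided verifiers have equal capacity, yet false acceptances cost one bit and false rejections cost two. Symmetric noise at rate $0.1$ costs about $0.89$ bits.

\begin{table}[ht]
\centering
\caption{\textbf{The price of noise} $\Lambda=\ln A+\Delta$ for three binary verifiers (Appendix~\ref{app:walk}).}\label{tab:prices}
\smallskip
\begin{tabular}{lcc}\toprule
Errors of the verifier & $A$ & $\Delta$\\\midrule
False acceptances only, at rate $\alpha$ & $1/(1-\alpha)$ & $0$\\[2pt]
False rejections only, at rate $\eta$ & $1/(1-\eta)$ & $\frac{\eta}{1-\eta}\ln\frac1\eta$\\[2pt]
Each reply flipped at rate $\epsilon<1/2$ & $(1-\epsilon)/(1-2\epsilon)^2$ & $\frac{\epsilon}{1-2\epsilon}\ln\frac{1-\epsilon}{\epsilon}$\\\bottomrule
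\end{tabular}
\end{table}

\subsection{Unique answers under every prior}\label{sec:unique}
When $V_n(q)$ is not small, likely answers deserve many verifications before the source says anything about them. For unique answers this trade-off reduces to a scalar recursion. For $\zeta>0$ let $\phi_\zeta$ be the least nonnegative solution on $[0,\infty)$ of
\begin{equation}\label{eq:bellman}
 \phi_\zeta(z)=\min\big\{(1-z/\zeta)_+,\ z+\E_1\phi_\zeta(z/\ell_1)\big\},
\end{equation}
where $z/\infty=0$. Put $\Phi_\zeta(z)=\int_0^z\phi_\zeta(u)\,du/u$ and
\begin{equation}\label{eq:S}
 \SG(q,s)=\sup_{\tau,\zeta>0}\Big\{\sum_\theta q_\theta\Phi_\zeta(\tau/q_\theta)-(1-s)\Phi_\zeta(\zeta)-\tau\nu\Big\}.
\end{equation}

\begin{theorem}[Water-filling under noise]\label{thm:unique}
There is an absolute constant $C$ such that, for unique answers and all $G$, $q$, $s$ and $n\ge1$,
\[
 -\varepsilon_n\ \le\ \RG(q,s)-\SG(q,s)\ \le\ C\sqrt{A\ln^3\nu/\nu}.
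\]
At zero error,
\begin{equation}\label{eq:Szero}
 \SG(q,1)=\sup_{\tau>0}\Big\{\sum_\theta q_\theta\,\E_1\psi\Big(\frac{A\tau}{q_\theta m}\Big)-\tau\nu\Big\}.
\end{equation}
\end{theorem}

\emph{Proof idea.} The parameter $\tau$ prices a verification and $\Phi_\zeta(\zeta)$ prices an error. At these prices each answer poses its own stopping problem, and the total work on wrong answers concentrates (Appendix~\ref{app:unique}). For an exact verifier $A=m=1$, and \eqref{eq:Szero} is the Lagrange dual of \eqref{eq:clip}.

\begin{corollary}[What interleaving saves]\label{cor:flat}
For unique answers with $\max_\theta q_\theta\le1/\nu$,
\[
 \RG(q,1)=H(q)-\ln\nu+\Lambda+O_G(\ln^2\nu/\nu).
\]
If $G_0$ and $G_1$ have the same support, every source-first protocol with zero error has $\aux=H(q)$.
\end{corollary}

The saving is thus $\ln n-\Lambda+o(1)$, whereas the separation in Theorem~13 of \citet{yueksel} is at most one bit.

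The corollary also measures the gain over the two earlier converses \citep[Proposition~8]{yueksel}. Take $q$ uniform, $M\ge\nu$ and $s=1$, and let $V^G_n(r)$ be the best unaided success probability under prior $r$. The first converse is $\sup_r\{-\ln V_n^G(r)-\KL(q\|r)\}$. It is at most $-\ln V^G_n(q)$, because relabelling the answers at random shows that $V^G_n(r)\ge V^G_n(q)$. A learner can try the answers in turn and leave each when its likelihood ratio first falls below $1$. By \eqref{eq:Aladder} below and the law of large numbers, this gives $V^G_n(q)\ge(1-o(1))n/(AM)$. So the first converse is at most $\ln(M/\nu)+\ln A+o(1)$, and it misses $\Delta$. The second, $\ln M-n\operatorname{cap}(G)$, is smaller still for large $n$.

When the verifier never accepts a wrong answer, a separate argument removes the error term and confirms the constant.

\begin{proposition}[No false acceptances]\label{prop:sound}
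Let the verifier have false rejections only, at rate $\eta<1$, and put $\gamma=e^{-\Lambda}=e^{-h(\eta)/(1-\eta)}$. For unique answers,
\[
 \RG(q,1)\ge H(q)-\ln(1+\gamma n),
\]
with equality whenever $\max_\theta q_\theta\le\gamma/\big((1-\eta)(1+\gamma n)\big)$.
\end{proposition}

\subsection{From information to calls}\label{sec:calls}
In this subsection information is in bits. The next theorem assumes neither a large budget nor a hard task, and its constants stay fixed as the verifier becomes useless.

\begin{theorem}[Calls and information under noise]\label{thm:calls}
Let $k=\lceil n/A\rceil$. The following hold for all verifiers, acceptance sets, priors and success levels.
\begin{enumerate}
\item[(i)] $\R_k(q,s)-1\le\RG(q,s)\le\R_k(q,s)+10$.
\item[(ii)] Every protocol with binary calls, $N\le n$ and $\Pp(\acc=1)\ge s$ has $\E Q\ge\RG(q,s)$. Some such protocol has
\[
 \E Q\le\RG(q,s)+\log_2\big(\RG(q,s)+2\big)+16,
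\]
and for unique answers some such protocol has $\E Q\le\RG(q,s)+14$.
\end{enumerate}
\end{theorem}

\emph{Proof idea.} The lower bound in (i) uses the same potential as Theorem~\ref{thm:main}. For the upper bounds, the source sends a list of length $k+1$ and halves it after each failed pass. The passes get geometrically decreasing budgets, and each succeeds with constant probability (Appendix~\ref{app:calls}).

\medskip
For exact verification and unique answers, Theorem~4 of \citet{yueksel} gives source-first protocols with excess below $2$ at zero error and below $1+\log_25$ in general. It also shows that no zero-error constant below $1$ is possible. Interleaving closes the zero-error gap.

\begin{proposition}[The best constant for exact verification]\label{prop:one}
With an exact verifier and unique answers, interleaved protocols with binary calls achieve $\E Q<\R_n(q,1)+1$ at zero error, and $\E Q<\R_n(q,s)+1+\log_23$ at every success level $s$.
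\end{proposition}

\section{Related work}\label{sec:related}
\paragraph{Verification and guessing.}
The closest work is \citet{yueksel}, and we know of no later result on its noisy frontier. \citet{burin} and \citet{ardimanov} study guessing with an unreliable helper, but in their setting the guesses themselves are checked exactly.

\paragraph{Sequential tests and search.}
The number $1/A$ is the $\mathcal L$-number of \citet{lorden}; see also \citet[eq.~(2.1)]{fellouris}. Its role as the threshold of a one-sided Bayes test, which appears here as \eqref{eq:g}, goes back to Lorden. The series \eqref{eq:series} applies \citet{spitzer}, and \eqref{eq:ladder} is a standard ladder decomposition. Leaving a candidate when its likelihood ratio falls is the basis of quickest search \citep{lai,malloy}, which has no informed source. The term $\Delta$ is what such a source pays to protect the right candidate. Halving a candidate set in rounds is familiar from best-arm identification \citep{evendar}.

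\paragraph{Control with an information cost.}
At a fixed $n$, minimizing \eqref{eq:charge} is a control problem of the kind studied by \citet{steiner} and \citet{tanaka}. Their optimality conditions describe a solution through a default policy, which corresponds to our reference kernel. We evaluate the optimum for verification. The gates of Appendix~\ref{app:unique} split a belief between two values, as in \citet{kamenica}. Solving a monotone control problem by a running extremum is a known method \citep{bank}.

\section{Limitations and conclusion}
Theorems~\ref{thm:main} and~\ref{thm:unique} hold at every $n$ but are sharp only as $n$ grows. We do not claim that their error rates, or the constants of Theorem~\ref{thm:calls}, are optimal. For overlapping acceptance sets with $V_n(q)$ bounded away from zero, we locate the frontier only within an additive constant. The verifier is known and its errors are independent across queries, which excludes a judge that repeats its mistakes. The sources are designed and see the verifier's replies, as in the original model.

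\paragraph{What this means for curricula.}
Independent verifier noise adds only a bounded amount to the information that designed sources must supply. At zero error, however, some of that information may have to arrive during the search: under symmetric noise and a flat prior, a curriculum that finishes first gains nothing from any number of verifications.

\section*{AI Use Statement}
An AI system derived these results and wrote the text. The proofs have not been machine-checked.

\appendix
\section*{Appendices}
\paragraph{Where each result is proved.}
Appendix~\ref{app:walk} collects facts about the likelihood ratio. Theorem~\ref{thm:main} is proved in Appendices~\ref{app:converse} and~\ref{app:screen}. Theorem~\ref{thm:unique}, Corollary~\ref{cor:flat} and Proposition~\ref{prop:sound} are proved in Appendix~\ref{app:unique}. Theorem~\ref{thm:calls} and Proposition~\ref{prop:one} are proved in Appendix~\ref{app:calls}.

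\section{The likelihood-ratio walk}\label{app:walk}
\paragraph{Tails.}
Since $m_t\le\min\{1,\ell_t\}\le\sqrt{\ell_t}$, we have $\E_0m_t\le\varrho^t$ with $\varrho=\sum_x\sqrt{G_0(x)G_1(x)}<1$. Hence $1\le A<\infty$. As $\E_0m_1=\sum_x\min\{G_0(x),G_1(x)\}$, we have $A=1$ if and only if $G$ is exact.

Under $\Pp_1$ we have $\E_1[1/\ell_1]\le1$, so $1/\ell_t$ is a nonnegative supermartingale. It tends to zero because $\E_1\ell_t^{-1/2}=\varrho^t$. The maximal inequality gives $\Pp_1(m\le x)\le x$. Integrating this bound, for $r\ge1$,
\begin{equation}\label{eq:tails}
 \E_1\min\{1/m,r\}\le1+\ln r,\qquad \E_1\ln^+\frac1{rm}\le\frac1r .
\end{equation}
In particular $\Delta\le1$.

\paragraph{Ladder identity.}
Call $k\ge0$ a record if $\ell_k<\ell_j$ for all $j<k$. For bounded $F\ge0$ put $\Sigma(F)=\sum_k\E_1[F(\ell_k);\,k\text{ is a record}]$. At a record $\ell_k\le1$, so a change of measure gives $\Sigma(F)=\sum_k\E_0[\ell_kF(\ell_k);\,k\text{ is a record}]$. Splitting each path at its last record and using independence of the later replies,
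\[
 \sum_t\E_0[m_tF(m_t)]=\Sigma(F)\sum_j\Pp_0(m_j=1),\qquad \E_1F(m)=\Sigma(F)\,\Pp_1(m=1).
\]
The two left sides are proportional, and $F=1$ identifies the ratio. Therefore
\begin{gather}
 \sum_t\E_0[m_tF(m_t)]=A\,\E_1F(m),\label{eq:ladder}\\
 A=\frac{\E_0\min\{t:\ell_t<1\}}{\Pp_1(m=1)}.\label{eq:Aladder}
\end{gather}

\begin{lemma}[The zero-error potential]\label{lem:g}
Let $g(z)=\E_1\min\{Az/m,1\}$ and $\Gamma(z)=\int_0^zg(u)\,du/u=\E_1\psi(Az/m)$. Then, for $z>0$,
\begin{gather}
 g(z)=\min\{1,\ z+\E_1g(z/\ell_1)\},\label{eq:g}\\
 \min\{Az,1\}\le g(z)\le Az\big(1+\ln^+(1/z)\big),\label{eq:gbound}\\
 1+\Lambda+\ln z\le\Gamma(z)\le\kappa z+\delta.\label{eq:Gamma}
\end{gather}
Here $(\kappa,\delta)$ may be either $(A,\Delta)$ or $(\nu\varepsilon_n,1/\nu)$. The left inequality of \eqref{eq:Gamma} is an equality for $z\ge1/A$.
\end{lemma}
\begin{proof}
By \eqref{eq:ladder}, $g(z)=A^{-1}\sum_t\E_0\min\{Az,m_t\}$. Let $z\le1/A$. The term $t=0$ contributes $z$. For $t\ge1$ we have $\min\{Az,m_t\}=\min\{Az,\ell_1m'_{t-1}\}$, where $m'$ is formed from $X_2,X_3,\dots$. These terms together contribute $\E_0[\ell_1g(z/\ell_1);\,\ell_1>0]$, which equals $\E_1g(z/\ell_1)$ because $g(0)=0$. So $g(z)=z+\E_1g(z/\ell_1)$ on $[0,1/A]$. As $g$ is nondecreasing and equals $1$ on $[1/A,\infty)$, \eqref{eq:g} follows.

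The bounds \eqref{eq:gbound} follow from $m\le1$ and from \eqref{eq:tails} with $r=\max\{1,1/z\}$. The left side of \eqref{eq:Gamma} follows from $\psi(u)\ge1+\ln u$, which is an equality for $u\ge1$. For the right side, use $\psi(Az/m)\le Az\min\{1/m,r\}+\ln^+(1/(rm))$, either with $r=1$ or with $r=\nu$ and \eqref{eq:tails}.
\end{proof}

\paragraph{The series.}
For a random walk $S_k$ with $S_0=0$ and integrable steps, and for $0\le u<1$, \citet{spitzer} gives
\[
 \E\max_{k\le t}S_k=\sum_{k=1}^t\frac{\E S_k^+}{k},\qquad
 \sum_{t\ge0}u^t\,\E e^{-\max_{k\le t}S_k}=\exp\sum_{k\ge1}\frac{u^k}{k}\,\E e^{-S_k^+}.
\]
We apply these under $\Pp_1$. Infinite steps are handled by truncating them and passing to the limit for each fixed $t$, coefficient by coefficient. The first identity, applied to $-\ln\ell_k$, gives $\Delta=\sum_kk^{-1}\E_1\ln^+(1/\ell_k)$. Next, a change of measure and time reversal give $\E_0m_t=\E_1[m_t/\ell_t]=\E_1[1/\max_{k\le t}\ell_k]$. The second identity, applied to $\ln\ell_k$ with $u\uparrow1$, then gives $\ln A=\sum_kk^{-1}\E_1\min\{1/\ell_k,1\}$. Adding the two series proves \eqref{eq:series}.

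\paragraph{The examples.}
With false acceptances only, $\E_0m_t=\alpha^t$, and $m=1$ under $\Pp_1$. With false rejections only, $\E_0m_t=\eta^t$, and under $\Pp_1$ we have $m=\eta^I$, where the number $I$ of initial rejections has mean $\eta/(1-\eta)$. With symmetric noise put $r=\epsilon/(1-\epsilon)$. Gambler's ruin gives $\Pp_1(m\le r^j)=r^j$ and $\E_0\min\{t:\ell_t<1\}=1/(1-2\epsilon)$. The first formula gives $\Delta$, and \eqref{eq:Aladder} gives $A$.

\section{The converse}\label{app:converse}
\subsection{One world at a time}
Call $\phi:[0,\infty)\to[0,1]$ \emph{admissible at level} $\zeta>0$ if
\begin{enumerate}
\item[(a)] $\phi\le g$;
\item[(b)] $\phi(z)\le z+\E_1\phi(z/\ell_1)$ for all $z$;
\item[(c)] $\chi(z)=\phi(z)+\min\{z/\zeta,1\}$ is nondecreasing and at most $1$.
\end{enumerate}
Write $\Phi(z)=\int_0^z\phi(u)\,du/u$ and $\beta=\Phi(\zeta)$. By (c), $\phi$ vanishes on $[\zeta,\infty)$, so $\Phi\le\beta$. By (a), $\Phi\le\Gamma$. Integrating (b) against $du/u$ gives
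\begin{equation}\label{eq:step}
 \Phi(z)\le z+\E_1\Phi(z/\ell_1).
\end{equation}
By (c), the function $(1-\phi(z))/z=(1-\chi(z))/z+\min\{1/\zeta,1/z\}$ is nonnegative and nonincreasing. Hence
\begin{equation}\label{eq:convex}
 \Phi(z)-\ln z\quad\text{is convex and nonincreasing on }(0,\infty).
\end{equation}

For $\zeta\ge1/A$ the function
\begin{equation}\label{eq:under}
 \underline\phi_\zeta(z)=g(z)-\min\{z/\zeta,1\}
\end{equation}
is admissible. It is nonnegative by \eqref{eq:gbound}, and (a) and (c) are immediate. Property (b) follows from \eqref{eq:g} and from $\E_1\min\{z/(\zeta\ell_1),1\}\le\min\{z/\zeta,1\}$. Its integral is $\Gamma(z)-\psi(z/\zeta)$, so its $\beta$ is $\Lambda+\ln\zeta$.

For a protocol, let $c_\theta=\Pp(\acc=1\mid\Theta=\theta)$, and let $D_\theta\ge0$ be the expectation in \eqref{eq:charge} conditioned on $\Theta=\theta$. Thus $\aux=\sum_\theta q_\theta D_\theta$. For a measure $\mu$ on $\mathcal Y$, write $\mu_\theta=\sum_y\mu(y)f_\theta(y)$.

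\begin{lemma}[One-world converse]\label{lem:world}
Fix a protocol with $N\le n$ almost surely, and a pair $(\kappa,\delta)$ from Lemma~\ref{lem:g}. There is a measure $\mu$ on $\mathcal Y$ of mass at most $n+\kappa$ such that, for every world $\theta$, every admissible $\phi$ and every $\lambda>0$,
\begin{equation}\label{eq:world}
 \Phi(\lambda)\le D_\theta+\lambda\mu_\theta+\delta c_\theta+\beta(1-c_\theta).
\end{equation}
Moreover, if $c_\theta>\mu_\theta/A$, then $\mu_\theta>0$ and
\begin{equation}\label{eq:world2}
 D_\theta\ge c_\theta(\Lambda-\delta)+c_\theta\ln\frac{c_\theta}{\mu_\theta}+(1-c_\theta)\ln(1-c_\theta).
\end{equation}
\end{lemma}
\begin{proof}
Let $P_\theta$ be the law of the history in world $\theta$. Define a null law $P_\varnothing$ by running the same learner, answering every call from $\overline K$ and every verification from $G_0$. At a history that has probability zero in all worlds, the null run stops with an arbitrary output. Thus $N\le n$ under $P_\varnothing$ too. Let $\mu(y)$ be the expected number of verifications of $y$ under $P_\varnothing$, plus $\kappa P_\varnothing(\widehat y=y)$.

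Fix $\theta$ and work under $P_\theta$. Let $\mathfrak h_t$ be the history after $t$ steps, and put $z_t=\lambda P_\varnothing(\mathfrak h_t)/P_\theta(\mathfrak h_t)$, so $z_0=\lambda$. The probability that the learner's coins agree with the recorded actions is a common factor and cancels. For every event $E$ determined by $\mathfrak h_t$ and the next action,
\begin{equation}\label{eq:null}
 \E[z_t\ind_E]\le\lambda P_\varnothing(E).
\end{equation}
Condition on $\mathfrak h_t$ and the next action. There are four cases.
\begin{itemize}
\item \emph{A call.} The reply $w$ multiplies $z_t$ by $\overline K(w)/K(w\mid\theta)$. This factor is positive and has mean at most $1$. If $z_t>0$, then \eqref{eq:convex} and Jensen's inequality give
\[
 \Phi(z_t)-\E\Phi(z_{t+1})\le\E\ln(z_t/z_{t+1})=\KL\big(K(\cdot\mid\theta)\,\|\,\overline K\big).
\]
If $z_t=0$, the left side is zero and the same bound holds.
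\item \emph{A verification of an unacceptable response.} Both laws use $G_0$, so $z_{t+1}=z_t$.
\item \emph{A verification of an acceptable response.} The reply $X\sim G_1$ multiplies $z_t$ by $G_0(X)/G_1(X)$. By \eqref{eq:step}, $\Phi(z_t)-\E\Phi(z_{t+1})\le z_t$.
\item \emph{The output.} We use $\Phi(z_t)\le\Gamma(z_t)\le\kappa z_t+\delta$ if it is acceptable, and $\Phi(z_t)\le\beta$ if it is not.
\end{itemize}
Take expectations and sum over the bounded horizon. The left sides telescope to $\Phi(\lambda)$. The calls contribute $D_\theta$, and by \eqref{eq:null} the terms $z_t$ and $\kappa z_t$ contribute at most $\lambda\mu_\theta$. This proves \eqref{eq:world}.

Now take $\phi=\underline\phi_\zeta$ and drop the index $\theta$. By \eqref{eq:Gamma} and $\psi(u)\le u$, for all $\lambda>0$ and $\zeta\ge1/A$,
\[
 D+\delta c\ge1+\Lambda+\ln\lambda-\lambda/\zeta-\lambda\mu-(1-c)(\Lambda+\ln\zeta).
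\]
For $\lambda\ge1/A$ choose $\zeta=\lambda/(1-c)$, or let $\zeta\to\infty$ if $c=1$. The right side becomes
\[
 c(1+\Lambda+\ln\lambda)-\lambda\mu+(1-c)\ln(1-c).
\]
Suppose $c>\mu/A$. If $\mu=0$, this expression is unbounded in $\lambda$, which is impossible. Otherwise $\lambda=c/\mu$ is allowed and gives \eqref{eq:world2}.
\end{proof}

\subsection{From the null queries to a list}
Let $\Xi(c,u)=c\ln(c/u)+(1-c)\ln(1-c)$ if $c>u$, and $\Xi(c,u)=0$ otherwise.

\begin{lemma}[Sampling a list]\label{lem:list}
Let $0<\rho\le1$, and let $\mu$ be a measure on $\mathcal Y$ of mass at most $(k+1)/\rho$. Let $c_\theta\in[0,1]$ satisfy $\sum_\theta q_\theta c_\theta\ge s$, with $c_\theta=0$ whenever $\mu_\theta=0$. Put $\bar\mu=\sum_\theta q_\theta\min\{\mu_\theta,1\}$. Then
\[
 \R_k(q,s)\le\sum_\theta q_\theta\,\Xi(c_\theta,\mu_\theta)+\ln(1+\bar\mu)+\ln\frac1\rho,
 \qquad \bar\mu\le\frac{2V_k(q)}\rho .
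\]
\end{lemma}
\begin{proof}
Draw $k+1$ independent responses from a law that gives each $y$ probability at least $\rho\mu(y)/(k+1)$. With $x_\theta=\rho\mu_\theta$, this list covers $\theta$ with probability
\[
 a_\theta\ge1-e^{-x_\theta}\ge\frac{x_\theta}{1+x_\theta}\ge\frac\rho2\min\{\mu_\theta,1\}.
\]
Since $\sum_\theta q_\theta a_\theta\le V_k(q)$, the second claim follows.

Define a channel from worlds to lists as follows. If $c_\theta\le a_\theta$, use the law above. Otherwise rescale it so that the lists covering $\theta$ have total weight $c_\theta$ and the others have total weight $1-c_\theta$. This channel covers with probability at least $s$. Its mutual information is at most its average divergence from the unscaled law, so
\[
 \R_k(q,s)\le\sum_\theta q_\theta\,\kl_+(c_\theta\|a_\theta)\le\sum_\theta q_\theta\,\kl_+\Big(c_\theta\Big\|\frac{x_\theta}{1+x_\theta}\Big).
\]
Drop the index. We claim that the last divergence is at most $\Xi(c,\mu)+\ln(1+\min\{\mu,1\})+\ln(1/\rho)$. If $c>\mu$, it equals $\Xi(c,\mu)+c\ln(1/\rho)+\ln(1+x)$, and $x\le\mu<1$. If $c\le\mu$, it is either zero or at most
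\[
 c\ln(c+c/x)\le c\ln(2/\rho)\le\ln(1+c)+\ln(1/\rho),
\]
and $c\le\min\{\mu,1\}$. Averaging over $q$ and using concavity of the logarithm finishes the proof.
\end{proof}

\subsection{The lower bound of Theorem~\ref{thm:main}}
Take a protocol with $N\le n$ and success probability at least $s$. Apply Lemma~\ref{lem:world} with $(\kappa,\delta)=(\nu\varepsilon_n,1/\nu)$, and put $\rho=\nu/(n+\kappa)\le1$. Then
\begin{equation}\label{eq:rho}
 1/\rho\le1+\varepsilon_n,\qquad \ln(1/\rho)+\delta\le(\kappa-1)/\nu+1/\nu=\varepsilon_n .
\end{equation}
Every world satisfies
\[
 D_\theta\ge\Xi(c_\theta,\mu_\theta)+\Lambda c_\theta-\Lambda\min\{\mu_\theta,1\}-\delta .
\]
For $c_\theta>\mu_\theta$ this follows from \eqref{eq:world2}, and otherwise the right side is at most zero. Average over $q$ and apply Lemma~\ref{lem:list} with $k=n$:
\[
 \aux\ge\R_n(q,s)+s\Lambda-(1+\Lambda)\bar\mu-\ln(1/\rho)-\delta .
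\]
The bound $\bar\mu\le2V_n(q)/\rho$ and \eqref{eq:rho} give the left side of \eqref{eq:main}.\qed

\section{The screening protocol}\label{app:screen}
We prove the upper bound of Theorem~\ref{thm:main}. If $A=1$, the verifier is exact and it suffices to send an optimal list. So let $A>1$ and $s>0$, and put
\[
 \omega=\min\{1/2,\,A-1\},\qquad v=\sum_{t\ge0}(2t+1)\varrho^t .
\]

\paragraph{The protocol.}
The first call returns a list from an optimal channel for $\R_n(q,s)$. The learner pads it to $\nu$ entries, allowing repetitions, shuffles it uniformly and discloses the order. Let $s'\ge s$ be the probability that this list covers $\Theta$. The entries are numbered $j=\nu,\nu-1,\dots,1$ in the order visited. On reaching entry $j$, let $b_j$ be $\nu$ minus the number of verifications used so far, and let $x_j=b_j/j$.

If $|x_j-1|>\omega$, screening stops. Otherwise entry $j$ becomes current, and before each verification of it a binary call says \emph{keep} or \emph{drop}. An acceptable entry is always kept. An unacceptable entry is kept with probability $x_j/A\le1$ at its first call, and with probability $m_t/m_{t-1}$ after its $t$th reply, where $m_t$ is computed from the replies for this entry. After a drop the learner moves to the next entry. Screening also stops when the list ends, or when a verification is due and $n$ have been made.

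If the list covers $\Theta$, let $J$ be the number of the first acceptable entry in the visiting order. A final call names $J$ if the list covers $\Theta$ and the current entry is unacceptable, and otherwise says \emph{no change}. The learner outputs the named entry if there is one, and the current entry if not. So $N\le n$, and the protocol succeeds with probability $s'$.

\paragraph{The budget is a martingale.}
Condition on $\Theta$ and on a shuffled list that covers it. For the analysis, run the entries before $J$ with no cap on verifications, and freeze the sequence $x_j$ once $|x_j-1|>\omega$. Before freezing, an entry $j>J$ uses $T$ verifications, where $\Pp(T>t)=(x_j/A)\E_0m_t$ given the past. Hence $\E T=x_j$ and $\E T^2\le v$. Since
\[
 x_{j-1}=x_j+\frac{x_j-T}{j-1},
\]
the sequence $x_\nu=1,x_{\nu-1},\dots,x_J$ is a martingale, and
\begin{equation}\label{eq:var}
 \E(x_J-1)^2\le v\sum_{i\ge J}i^{-2}\le2v/J .
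\end{equation}
Let $F$ be the event $|x_J-1|\le\omega$. On $F$ nothing was frozen and $b_J\ge1$. The earlier entries then used at most $n$ verifications, so the real protocol reaches entry $J$ and ends with it current. Off $F$, the real protocol stops before making any call about entry $J$. By \eqref{eq:var}, $\Pp(F^c)\le2v/(\omega^2J)$.

\paragraph{The charge.}
The first call costs $\R_n(q,s)$. For the keep-or-drop calls, take as reference kernel the rule for unacceptable entries. Only calls about entry $J$ then have nonzero divergence, and only on $F$. If that entry receives $t$ verifications, their divergences sum to $\ln(A/x_j)+\ln(1/m_t)$ with $j=J$. Given the earlier history, the expectation of this sum is at most $\Lambda-\ln x_J$.

For $x\ge1/2$ we have $-\ln x\le1/x-1\le(1-x)+2(1-x)^2$. Since $\E x_J=1$, we also have $\E[1-x_J;F]=\E[x_J-1;F^c]\le\E(x_J-1)^2/\omega$. The keep-or-drop calls therefore cost at most
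\[
 \Lambda+(2+1/\omega)\,2v/J
\]
when the list covers $\Theta$, and nothing when it does not.

For the final call, let the reference give probability $\nu/(\nu+1)$ to \emph{no change} and $1/(\nu(\nu+1))$ to each entry. This call costs at most $1/\nu$, plus $\Pp(F^c)\ln(\nu(\nu+1))$ when the list covers $\Theta$.

The number $J$ is at least the number of any one acceptable entry, which is uniform on $[\nu]$. Averaging over the shuffle gives $\E[1/J]\le(1+\ln\nu)/\nu$. Altogether
\[
 \aux\le\R_n(q,s)+s'\Lambda+C_G\ln^2\nu/\nu,
\]
where $C_G$ depends only on $v$ and $\omega$. Finally, run this protocol with probability $s/s'$, and otherwise output any response at once. The success probability is at least $s$, and the charge is multiplied by $s/s'\le1$. This gives the right side of \eqref{eq:main}.\qed

\section{Unique answers}\label{app:unique}
\subsection{The scalar recursion}
\begin{lemma}[Threshold form]\label{lem:phi}
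The function $\phi_\zeta$ is admissible at level $\zeta$, and $\phi_\zeta(z)/z$ is continuous and nonincreasing on $(0,\infty)$. There is $z_*\in(0,\zeta)$ such that $\phi_\zeta(z)=z+\E_1\phi_\zeta(z/\ell_1)$ for $z\le z_*$ and $\phi_\zeta(z)=(1-z/\zeta)_+$ for $z\ge z_*$. The number $\beta_\zeta=\Phi_\zeta(\zeta)$ takes every positive value as $\zeta$ varies. Finally, $\sup_\zeta\Phi_\zeta=\lim_{\zeta\to\infty}\Phi_\zeta=\Gamma$.
\end{lemma}
\begin{proof}
Iterate the right side of \eqref{eq:bellman} from $\phi^0=0$. The iterates $\phi^j$ increase to the least nonnegative solution. By induction $\phi^j\le g$, using \eqref{eq:g}, and $\phi^j(z)/z$ is nonincreasing.

Put $\chi^j(z)=\phi^j(z)+\min\{z/\zeta,1\}$. Then $\chi^{j+1}=1$ on $[\zeta,\infty)$, and for $z\le\zeta$,
\[
 \chi^{j+1}(z)=\min\Big\{1,\ z+\Big[\frac z\zeta-\E_1\min\Big\{\frac z{\zeta\ell_1},1\Big\}\Big]+\E_1\chi^j(z/\ell_1)\Big\}.
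\]
The bracket is nondecreasing because $\E_1[1/\ell_1]\le1$. By induction every $\chi^j$ is nondecreasing, and so is the limit $\chi$. Thus $\phi_\zeta$ is admissible.

Since $\chi$ is nondecreasing and $\chi(z)/z$ is nonincreasing, $\chi$ is continuous on $(0,\infty)$. Let $z_*$ be the least point with $\chi(z_*)=1$. It is positive because $\phi_\zeta\le g$. It is at most $\zeta/(1+\zeta)$ because $\phi_\zeta(z)\ge\phi^1(z)=\min\{(1-z/\zeta)_+,z\}$. The two formulas for $\phi_\zeta$ follow, with continuity supplying the first at $z=z_*$.

For $r\ge1$, induction on the iterates gives $\phi_\zeta\le\phi_{r\zeta}$ and $\phi_{r\zeta}(rz)\le r\phi_\zeta(z)$. Hence $\beta_\zeta\le\beta_{r\zeta}\le r\beta_\zeta$, so $\beta_\zeta$ is continuous in $\zeta$. Integrating $\phi^1\le\phi_\zeta\le g$ gives $\ln(1+\zeta)\le\beta_\zeta\le\Gamma(\zeta)$, so its range is $(0,\infty)$.

For the last claim let $\zeta\ge1/A$ and $d=(\underline\phi_\zeta-\phi_\zeta)_+$, with $\underline\phi_\zeta$ from \eqref{eq:under}. Where $d>0$ we have $\phi_\zeta(z)<(1-z/\zeta)_+$, so the second branch of \eqref{eq:bellman} applies. Property (b) of $\underline\phi_\zeta$ then gives $d(z)\le\E_1d(z/\ell_1)$ for all $z$. Iterating, $d(z)\le\E_1g(z/\ell_t)\to0$. Hence $\Gamma(z)-z/\zeta\le\Phi_\zeta(z)\le\Gamma(z)$.
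\end{proof}
The last claim turns \eqref{eq:S} at $s=1$ into \eqref{eq:Szero}.

\subsection{The lower bound of Theorem~\ref{thm:unique}}
Fix $\tau$ and $\zeta$, and take $\kappa,\delta,\rho$ as in \eqref{eq:rho}. Apply \eqref{eq:world} with $\phi=\phi_\zeta$ and $\lambda=\rho\tau/q_\theta$, and average over $q$. For unique answers $\sum_\theta\mu_\theta\le n+\kappa=\nu/\rho$. Also $\Phi_\zeta(\rho z)\ge\Phi_\zeta(z)-\ln(1/\rho)$, because $\phi_\zeta\le1$. Therefore
\[
 \aux\ge\sum_\theta q_\theta\Phi_\zeta(\tau/q_\theta)-(1-s)\beta_\zeta-\tau\nu-\varepsilon_n .
\]
Taking the supremum over $\tau$ and $\zeta$ proves the bound.\qed

\subsection{The upper bound of Theorem~\ref{thm:unique}}
Fix $\zeta$, drop it from $\phi$, $\Phi$ and $\beta$, and put $a(z)=\phi(z)/z$ with $a(\infty)=0$. Let $\tau$ be the least number with $\tau\ge\nu^{-2}$ and $\sum_\theta a(\tau/q_\theta)\le\nu$. By continuity one of these two inequalities is an equality, so
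\begin{equation}\label{eq:slack}
 \tau\sum_\theta a(\tau/q_\theta)\ge\tau\nu-1/\nu .
\end{equation}

\paragraph{The protocol.}
Each answer $y$ carries a state, initially $\tau/q_y$. A reply $x$ to a verification of $y$ multiplies its state by $G_0(x)/G_1(x)$. To \emph{gate} an answer in state $z$, do nothing if $z\le z_*$. Otherwise make a binary call that keeps the answer with probability
\[
 \sigma=\frac{(\zeta-z)_+}{\zeta-z_*}\quad\text{if it equals }\Theta,\qquad
 \pi=\frac{\sigma z_*}{z}\quad\text{if it does not},
\]
and drops it otherwise. An answer kept by this call is reset to state $z_*$.

First gate every answer once, and let $L$ be the set not dropped. Then give the members of $L$ their turns in uniformly random order. In its turn an answer is alternately verified and gated until it is dropped. Stop when $L$ is exhausted, or when a verification is due and $n$ have been made. A final call names $\Theta$ if $\Theta\in L$ and its turn never began, and otherwise says \emph{no change}. Output the named answer if there is one, and otherwise the current answer (any answer if $L$ is empty). The output can be wrong only if $\Theta$ was dropped.

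\paragraph{The cost of the gates.}
Use the keep probability $\pi$ as the reference. Only gates applied to $\Theta$ are then charged, at $\kl(\sigma\|\pi)$ each. Put $U=\Phi-\phi$, which is nonnegative because $\phi(z)/z$ is nonincreasing.

On $[0,z_*]$ both $\phi$ and $\Phi$ satisfy the equation $F(z)=z+\E_1F(z/\ell_1)$, so $U(z)=\E_1U(z/\ell_1)$ there. On $[z_*,\zeta]$, integration gives $U(z)=\beta+\ln(z/\zeta)$, and beyond $\zeta$ we have $U=\beta$. For $z_*<z<\zeta$ we have $\sigma/\pi=z/z_*$ and $(1-\sigma)/(1-\pi)=z/\zeta$, while $\sigma=\pi=0$ for $z\ge\zeta$. Hence, for all $z>z_*$,
\[
 U(z)=\kl(\sigma\|\pi)+\sigma U(z_*)+(1-\sigma)\beta .
\]
Add to the accumulated charge the value of $U$ at the state of $\Theta$, or $\beta$ once $\Theta$ is dropped. By these identities the sum is a martingale given $\Theta$. As $U\ge0$, the expected charge of the gates plus $\beta\Pp(\acc=0)$ is at most
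\begin{equation}\label{eq:gates}
 \sum_\theta q_\theta U(\tau/q_\theta)\le\sum_\theta q_\theta\Phi(\tau/q_\theta)-\tau\nu+1/\nu,
\end{equation}
where the inequality is \eqref{eq:slack}.

\paragraph{The work on wrong answers.}
Condition on $\Theta$. Draw in advance the uncapped run of gates and replies of each wrong answer; these runs are independent. Lemma~\ref{lem:phi} and a change of measure give
\[
 a(z)=1+\E_0a(z/\ell_1)\quad(0<z\le z_*),\qquad a(z)=\pi a(z_*)\quad(z>z_*).
\]
These are the first-step equations for the expected number of remaining verifications of a wrong answer. That expectation is their least nonnegative solution, so it is at most $a(z)$. By \eqref{eq:gbound}, $a(z)\le a^*:=A(1+3\ln\nu)$ for $z\ge\nu^{-3}$.

Let $T_y$ count the verifications of a wrong answer $y$ before it is dropped or its state falls below $\nu^{-3}$. Since $T_y^2\le2\sum_{0\le t<T_y}(T_y-t)$, the Markov property gives $\E T_y^2\le2a^*\E T_y$. Hence
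\[
 \sum_y\E T_y\le\nu,\qquad\sum_y\E T_y^2\le2a^*\nu .
\]
The reciprocal of the state of $y$, set to zero after a drop, is a supermartingale, because $\E_0\ell_1\le1$ and $\pi/z_*\le1/z$. So the state of $y$ ever falls below $\nu^{-3}$ with probability at most $\nu^{-3}q_y/\tau\le q_y/\nu$. These probabilities sum to at most $1/\nu$.

Generate the order from independent uniform labels in $[0,1]$, and condition on the label $u$ of $\Theta$. The sum of $T_y$ over earlier answers has mean at most $u\nu$ and variance at most $2a^*\nu$. By Chebyshev's inequality it reaches $\nu$ with probability at most $\min\{1,2a^*/(\nu(1-u)^2)\}$. A member of $L$ misses its turn only if the earlier answers need at least $\nu$ verifications. Integrating over $u$, the final call names $\Theta$ with probability
\[
 p\le1/\nu+2\sqrt{2a^*/\nu}.
\]

\paragraph{The cost of the final call.}
Let the reference give $1/((\nu+1)|L|)$ to each member of $L$, and the remaining mass to \emph{no change}. Each wrong member of $L$ has at least one verification in its uncapped run, so $\E|L|\le\nu+1$. Using $\ln|L|\le2\ln\nu+|L|/\nu^2$, the call costs at most
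\[
 1/\nu+p\ln\big(\nu^2(\nu+1)\big)+(\nu+1)/\nu^2 .
\]
Combine this with \eqref{eq:gates} and \eqref{eq:S}. For every $\beta>0$, Lemma~\ref{lem:phi} supplies a matching $\zeta$, so there is a protocol with $N\le n$ such that, for every $s$,
\begin{equation}\label{eq:lagrange}
 \aux+\beta\,\Pp(\acc=0)\le\SG(q,s)+\beta(1-s)+e_n,\qquad e_n=C\sqrt{A\ln^3\nu/\nu}.
\end{equation}

\paragraph{From error prices to success levels.}
The function $r(s)=\RG(q,s)$ is nondecreasing, and $r(0)=0$. It is convex, because the learner can mix two protocols with a disclosed coin. Let $0<s<1$, and let $\beta\ge0$ be a subgradient of $r$ at $s$. If $\beta>0$, let $s'$ be the success probability of the protocol in \eqref{eq:lagrange}. Then
\[
 r(s)+\beta(1-s)\le r(s')+\beta(1-s')\le\SG(q,s)+\beta(1-s)+e_n,
\]
which is the required bound. If $\beta=0$ or $s=0$, then $r(s)=0$, while $\SG\ge0$ as we see by letting $\tau,\zeta\to0$.

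For $s=1$, note that a protocol with error probability $\epsilon$ can be corrected by one more call, which either confirms the proposed output or names $\Theta$. The entropy of that call is at most $h(\epsilon)+\epsilon\ln M$. So $r$ is continuous at $1$. As $\SG$ is nondecreasing in $s$, the bound extends to $s=1$.\qed

\subsection{Proof of Corollary~\ref{cor:flat}}
Here \eqref{eq:clip} holds with $a_\theta=\nu q_\theta$, so $\R_n(q,1)=H(q)-\ln\nu$, and Theorem~\ref{thm:main} gives the upper bound. Taking $\tau=1/\nu$ in \eqref{eq:Szero} and using \eqref{eq:Gamma} gives $\SG(q,1)\ge H(q)-\ln\nu+\Lambda$. Theorem~\ref{thm:unique} then gives the lower bound.

If the supports agree, a verification never removes a world from the support of the posterior. At zero error, the calls of a source-first protocol must therefore determine $\Theta$. By the chain rule they carry $H(q)$.\qed

\subsection{Proof of Proposition~\ref{prop:sound}}
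At zero error the history determines $\Theta$. By the chain rule, $\aux$ equals $H(q)$ minus the sum of the conditional informations in the verifier's replies. An answer of posterior probability $p$ is accepted with probability $u=(1-\eta)p$, and the reply carries $h(u)-p\,h(\eta)=h(u)+u\ln\gamma$. After an acceptance nothing remains to be learned. For $t\ge1$, the log-sum inequality gives
\[
 h(u)+u\ln\gamma+(1-u)\ln\big(1+\gamma(t-1)\big)\le\ln(1+\gamma t),
\]
with equality at $p=p_t:=\gamma/((1-\eta)(1+\gamma t))\le1$. By induction, $t$ remaining verifications carry at most $\ln(1+\gamma t)$ from any history, whatever calls are made between them. This proves the lower bound.

For equality, suppose that $t\ge1$ verifications remain and that no posterior probability exceeds $p_t$. Write the posterior as a mixture of extreme points of the polytope of laws bounded by $p_t$, and let one call reveal the component. An extreme point has at most one coordinate strictly between $0$ and $p_t$. Since $p_t\le1$, some coordinate therefore equals $p_t$. Verify that answer. After a rejection, no posterior probability exceeds $p_t/(1-u)=p_{t-1}$, so the step can be repeated. Equality holds at every step, and a last call reveals $\Theta$.\qed

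\section{Calls and information}\label{app:calls}
\subsection{Proof of Theorem~\ref{thm:calls}}
\emph{Lower bounds.} Apply Lemma~\ref{lem:world} with $(\kappa,\delta)=(A,\Delta)$. Since $\Lambda-\Delta=\ln A$, inequality \eqref{eq:world2} and $D_\theta\ge0$ give $D_\theta\ge\Xi(c_\theta,\mu_\theta/A)$ for every world. The measure $\mu/A$ has mass at most $n/A+1\le k+1$. Lemma~\ref{lem:list} with $\rho=1$ then gives $\R_k(q,s)\le\aux+\ln2$ in nats, which is the left side of (i). A binary call carries at most one bit, which gives the first claim of (ii).

\emph{Resolving a list.} We show that, from any list of at most $k+1$ responses, the learner can output an acceptable entry whenever there is one, with at most $n$ verifications and fewer than $9.6$ binary calls on average.

One call says whether the list covers $\Theta$; if not, the learner stops. A \emph{halving} call splits the current list into two consecutive parts whose sizes differ by at most one, and retains the part that holds the first acceptable entry. After $d\ge1$ halvings, the number of entries before that one is at most
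\[
 \lfloor k2^{-d}\rfloor\le2^{1-d}n/A .
\]
Indeed, the left side is zero if $k\le1$, and $k\le2n/A$ otherwise.

Make five halving calls, and then run phases $j=1,2,\dots$. Phase $j$ begins with one more halving. The learner then visits the entries in order, and verifies each until the likelihood ratio of its replies in this phase is at most $1/4$. The phase ends when the entries run out, or when a verification is due and $\lfloor n2^{-j}\rfloor$ have been made in the phase. One call then says whether the current entry is acceptable, and if so the learner outputs it. The learner also stops as soon as a single entry remains, so the horizon is bounded. The phase budgets sum to at most $n$.

Without a cap, a wrong entry takes $\sum_t\Pp_0(m_t>1/4)\le4A$ verifications on average. In phase $j$, the entries before the first acceptable one therefore take at most $4A\cdot2^{-4-j}n/A=n2^{-j}/4$ on average. By Markov's inequality they fit the budget with probability at least $3/4$. Independently, the learner never leaves the acceptable entry with probability at least $\Pp_1(m>1/4)\ge3/4$. So each phase succeeds with conditional probability at least $9/16$. The expected number of calls is at most $1+5+2\cdot16/9<9.6$.

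\emph{Upper bounds.} From here on information is in bits. Sending an optimal list for $\R_k(q,s)$ and resolving it proves the right side of (i).

The proofs of Theorem~4(ii) and Proposition~5 of \citet{yueksel} construct binary calls that, with no verification, deliver a list of at most $k+1$ responses covering $\Theta$ with probability at least $s$. The expected number of these calls is at most $\R_k+1+\log_25$ for unique answers, and at most $\R_k+\log_2(\R_k+1)+5$ in general. Resolving that list and substituting $\R_k\le\RG+1$ proves (ii).\qed

\subsection{Proof of Proposition~\ref{prop:one}}
We adapt the interval proof of Kraft's inequality. With $a_\theta$ from \eqref{eq:clip}, put $d_\theta=\lceil\log_2(1/a_\theta)\rceil$, so that $\sum_\theta2^{-d_\theta}\le n+1$. Starting at $0$, lay half-open intervals of lengths $2^{-d_\theta}$ end to end, longest first. Each is dyadic, so modulo $1$ it corresponds to a binary word $w_\theta$ of length $d_\theta$. Every point of $[0,1)$ is covered at most $n+1$ times. Hence no $n+2$ worlds have words that form a chain in the prefix order.

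The learner holds a prefix $w$ of $w_\Theta$, initially empty. A world \emph{remains} if it has not been rejected and its word begins with $w$. If only one world remains, the learner outputs it. Otherwise, if some remaining world has word exactly $w$, the learner verifies it and outputs it on acceptance. If none has, a call returns the next bit of $w_\Theta$.

The output is always right. At an $(n+1)$st verification, the $n+1$ verified worlds and one other remaining world would form a chain, so $N\le n$. Also $Q\le d_\Theta$, which gives $\E Q<\R_n(q,1)+1$.

For $s\le V_n(q)$ no call is needed. For larger $s$, the proof of Theorem~4(ii) of \citet{yueksel} supplies $c_\theta\in[0,1]$ with $\sum_\theta q_\theta c_\theta=s$ and
\[
 s\,\R_n(q',1)\le\R_n(q,s)+h_2(s),\qquad q'_\theta=q_\theta c_\theta/s,
\]
where $h_2=h/\ln2$. As in that proof, let a first call return $1$ with probability $c_\Theta$. On that reply, run the zero-error protocol above for $q'$, restricted to its support. Then
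\[
 \E Q<1+s\big(\R_n(q',1)+1\big)\le\R_n(q,s)+1+h_2(s)+s,
\]
and $h_2(s)+s\le\log_23$.\qed

\end{document}
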